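# A Sharp Curvature Threshold for Streaming BP Maximization under Matroid and Fairness Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study one-pass maximization of the sum of a monotone suBmodular and a monotone suPermodular (BP) function under a matroid or fairness constraint. Without the supermodular term, the optimal ratio is $\rho=0.3178\ldots$. We determine exactly how much supermodularity can be added at no loss: the ratio $\rho$ remains attainable if and only if the supermodular curvature $\kappa$ is at most $\rho/(1-\rho)=0.4659\ldots$. The algorithm runs in polynomial time and stores a number of elements nearly linear in the rank $k$. The impossibility result allows unlimited time and $\exp(k^{\Omega(1)})$ stored elements. Beyond the threshold we give explicit upper and lower bounds, which show that the optimal ratio is $(1-\kappa)-\Theta((1-\kappa)^3)$ as $\kappa\to1$. For submodular functions of curvature $c$, the same methods show that the optimal one-pass ratio over matroids is $1-c+\Theta(c^2)$, against $1-c/\mathrm e$ offline.

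**Key words:** BP maximization; streaming model; matroid; fairness; curvature; hardness of approximation

## 1 Introduction

In many selection problems some items are redundant together while others reinforce one another. For a set function $G$ on a ground set $N$, write $G(e|S)=G(S\cup\{e\})-G(S)$. The function is submodular if this gain never increases as $S\subseteq N\setminus\{e\}$ grows, and supermodular if it never decreases. BP maximization, introduced by Bai and Bilmes [2], is the problem

$$\max_{S\in\mathcal I}\ B(S)+P(S),\tag{1}$$

where $B$ is submodular, $P$ is supermodular, both are monotone, and $\mathcal I$ is the feasible family. Its difficulty is governed by the curvature $\kappa$ of $P$.

Yang, Gao, Han, Li, and Zhao [1] posed Problem (1) for streams with group fairness constraints. They reduced it to a matroid constraint and gave the ratio $(1-\kappa)^4/(2-2\kappa+\kappa^2)^2$. When $P=0$, the best one-pass ratio over matroids is now known. Let $a_*=1.1461\ldots$ be the positive root of $\mathrm e^{a}=a+2$, and put

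$$\rho=\mathrm e^{-a_*}=\frac1{a_*+2}=0.3178\ldots,\qquad \kappa_*=\frac1{1+a_*}=\frac{\rho}{1-\rho}=0.4659\ldots$$

Feldman et al. [4] attain $\rho$, and Hajiaghayi, Mittal, and Monemizadeh [5] show that it is optimal.

These tools already improve on Ref. [1]. Let $\ell(S)=\sum_{e\in S}P(e)$. Run the algorithm of Ref. [4] on $B+\ell$, keep an independent set of maximum $\ell$-weight, and return the better solution. This baseline has ratio $(1/\rho+\kappa/(1-\kappa))^{-1}$, which still falls as soon as $\kappa>0$. We ask when such a loss is necessary. Let $r(\kappa)$ be the optimal one-pass ratio with polynomial memory. Our results are as follows.

- We give a one-pass algorithm that trades the coefficient of a submodular term against that of a modular term over any matroid. One setting obtains $0.3178\,B(O)+0.5951\,\ell(O)$ against every feasible $O$ (Theorem 1). It yields guarantees for Problem (1) under matroid and fairness constraints (Theorem 2).
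- Our main result is that **$r(\kappa)=\rho$ if and only if $\kappa\le\kappa_*$** (Theorem 3).
- We bound $r(\kappa)$ for all larger $\kappa$. For submodular functions of curvature $c$, we place the optimal ratio between $1-c+c^2/8$ and $1-c+c^2/(6(1-c))$ (Theorem 4). The best previous guarantee that we know is $\max\{1-c,\rho\}$ [4, 6], and Theorem 2 improves it for every $c\in(0,1)$.

Table 1 compares the bounds. We do not determine the exact value of $r(\kappa)$ for $\kappa>\kappa_*$.

**Table 1** One-pass ratios for Problem (1) under matroid or fairness constraints.

| $\kappa$ | Ref. [1] | Baseline | Our algorithm | Upper bound |
|---|---|---|---|---|
| 0.2 | 0.152 | 0.294 | $\rho$ | $\rho$ |
| 0.4 | 0.070 | 0.262 | $\rho$ | $\rho$ |
| 0.6 | 0.019 | 0.215 | 0.291 | 0.308 |
| 0.7 | 0.006 | 0.182 | 0.246 | 0.258 |
| 0.8 | 0.001 | 0.139 | 0.182 | 0.187 |

**Paper organization.** Section 2 discusses earlier work and the ideas taken from it. Section 3 fixes the model. Section 4 presents the algorithm, Section 5 proves the hardness results, and Section 6 concludes.

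## 2 Related Work

Bai and Bilmes [2] analyzed offline greedy algorithms for Problem (1) and ruled out ratios above $1-\kappa$. The replacement of $P$ by its singleton values appears in Refs. [1, 2]. Sviridenko, Vondrák, and Ward [7] obtain $(1-1/\mathrm e)B(O)+\ell(O)$ offline over a matroid. They derive the optimal ratio $1-c/\mathrm e$ by splitting off a modular term, as we do. Ref. [1] also allows partially monotone terms, while we treat the monotone case.

For streams, Chakrabarti and Kale [6] obtained $\max\{1/4,1-c\}$ over matroids. The constant $\rho$ first appeared for partition matroids in Chan et al. [8]. Fair streaming and its reduction to matroids are due to El Halabi et al. [3]. Under a cardinality constraint, the optimal submodular ratio is $1/2$ [9, 10].

Like Refs. [4, 8], our algorithm accepts small fractions of elements and measures marginal values against everything accepted so far. Its acceptance test adapts the exponential prices of online allocation with free disposal [11]. Related prices are used in Refs. [12, 13].

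Our hardness proof builds on Ref. [5]. The sellers and buyers driven by random walks, the guessed keys, the charging by slopes, and the return rule of Lemma 4 come from that paper. Random walks were used earlier for streaming matching in Ref. [14]. We add modular and supermodular terms, and we perturb the slopes to find the exact marginal worth of modular weight. We also prove a general reduction from offer rules to streams, so that the argument is self-contained. Our reduction counts stored elements and uses a value oracle, whereas Ref. [5] counts bits and uses a public function. The rule in Section 5.3 is a stationary analogue of the construction in Ref. [10].

## 3 Preliminary

Throughout, $B$ and $P$ are monotone and vanish on $\varnothing$. We write $x_+=\max\{x,0\}$.

**Definition 1** The submodular function $B$ has curvature at most $c$ if $B(e|N\setminus\{e\})\ge(1-c)B(e)$ for all $e$. The supermodular function $P$ has curvature at most $\kappa<1$ if $P(e)\ge(1-\kappa)P(e|N\setminus\{e\})$ for all $e$.

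Every $B$ has curvature at most 1. Telescoping gives

$$\sum_{e\in S}P(e)\le P(S)\le\frac1{1-\kappa}\sum_{e\in S}P(e).\tag{2}$$

**Definition 2** A one-pass algorithm in the element-store model [15] sees $N$ in an order fixed in advance. It may query $B$, $P$, and independence on sets formed from its stored elements and the current element. Discarded elements are lost, and the output is a feasible set of stored elements.

Let $r(\kappa)$ be the supremum of the expected ratios that such algorithms guarantee for Problem (1) over matroids of rank $k$, while storing $\mathrm{poly}(k,\log|N|)$ elements. Define $r_{\rm sub}(c)$ in the same way for a single submodular function of curvature at most $c$.

**Fair BP maximization.** Here $N$ is partitioned into groups $N_i$. A set $S$ is feasible if $|S|\le k$ and $l_i\le|S\cap N_i|\le u_i$ for all $i$. We assume that a feasible set exists, and we use two known facts.

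**Proposition 1** [3] The subsets of fair feasible sets form a matroid. They are the sets $S$ with $|S\cap N_i|\le u_i$ for all $i$ and $\sum_i\max\{|S\cap N_i|,l_i\}\le k$.

**Proposition 2** [16] Let $f$ be monotone submodular, and let $x$ be a convex combination of indicator vectors of independent sets. In polynomial time one can sample an independent set $S$ with $\mathbf E f(S)\ge\mathbf E f(S_x)$, where $S_x$ contains each $e$ independently with probability $x_e$.

## 4 BP Maximization over Matroids under Streaming

For constants $0<b\le a$, define

$$\alpha=\frac{1-\mathrm e^{-b}}{1+a},\qquad \beta=1-\frac ba+\frac{1-\mathrm e^{-b}}a.\tag{3}$$

Note that $\beta\ge\alpha$.

**Theorem 1** Let $\ell$ be non-negative and modular, let $\Gamma$ be the maximum of $B+\ell$ over a matroid of rank $k$, and let $\varepsilon\in(0,1/2)$. A polynomial-time one-pass algorithm stores $\mathcal O(\varepsilon^{-2}k\log(k/\varepsilon))$ elements and returns an independent set $S$ such that, for every independent $O$,

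$$\mathbf E[B(S)+\ell(S)]\ge\alpha B(O)+\beta\ell(O)-\mathcal O(\varepsilon)\Gamma.$$

### 4.1 Threshold-based algorithm

Fix a threshold $\tau>0$, discard loops, and set

$$m=\lceil1/\varepsilon\rceil,\quad J=\lfloor bm/a\rfloor,\quad \sigma=1+\frac am,\quad p=1-\sigma^{-J},\quad\theta=\frac p{1+a}.$$

The algorithm keeps a list $A$ of weighted copies of elements. Copies of one element are parallel in the matroid. For a set $X$ of copies, let $\widehat X$ be the set of elements obtained by keeping each copy independently with probability $1/m$. The function $g(X)=\mathbf E B(\widehat X)$ is monotone and submodular. A new copy of $e$ raises $g(A)$ by $\mathbf E B(e|\widehat A)/m$.

For each level $\zeta>0$, scan the copies of weight at least $\zeta$ in order of acceptance. Place each in the first of the layers $I_{\zeta,1},I_{\zeta,2},\ldots$ that does not span it. The layers are independent, and they only grow as $A$ grows. Let $h_\zeta(e)+1$ be the index of the first layer that does not span $e$, and define

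$$\mathrm{score}(e,z)=\int_0^z\bigl(1-\sigma^{h_\zeta(e)-J}\bigr)_+\,\mathrm d\zeta.$$

The integrand changes only at stored weights, so the score can be computed from $A$ in polynomial time.

**Algorithm 1 Layered threshold algorithm**

1. Set $A\leftarrow\varnothing$ and $H\leftarrow\varnothing$.
2. For each arriving element $e$:
   - (a) Add $e$ to $H$. If this creates a circuit, remove an element of least $\ell$-weight from that circuit.
   - (b) Compute an estimate $v\in[0,B(e)]$ of $\mathbf E B(e|\widehat A)$, and set $z\leftarrow v+\ell(e)$.
   - (c) If $\mathrm{score}(e,z)\ge\theta v+\tau$, append a copy of $e$ with weight $z$ to $A$ and return to (b).
3. Find a maximum-weight $X\subseteq A$ that splits into independent sets $X_1,\ldots,X_J$.
4. Round $x=\frac1m\bigl(\sum_j\mathbf 1_{X_j}+(m-J)\mathbf 1_H\bigr)$ by Proposition 2 and return the result $S$.

The score credits the whole weight $z$, but the test charges only its submodular part $v$. The set $H$ is always an independent set of maximum $\ell$-weight among the elements seen. Step 3 is the greedy algorithm in the $J$-fold union of the matroid.

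In this subsection we assume that every estimate has error at most $\tau/2$. Put

$$V=\int_0^\infty\sum_{j=1}^J|I_{\zeta,j}|\,\mathrm d\zeta.$$

**Lemma 1** For every independent $O$,

$$\mathbf E[B(S)+\ell(S)]\ge\frac Vm-\frac{\tau|A|}{2m}+\Bigl(1-\frac Jm\Bigr)\ell(O).$$

**Proof** For every $\zeta$, the greedy set $X$ contains a basis, in the union matroid, of the copies of weight at least $\zeta$. This basis has at least $\sum_{j\le J}|I_{\zeta,j}|$ members. Hence $X$ has weight at least $V$.

By submodularity, $g(X)$ is at least the sum of the increases of $g(A)$ caused by the copies in $X$. Counting $\ell$ with multiplicity, we get

$$g(X)+\frac{\ell(X)}m\ge \frac Vm-\frac{\tau|A|}{2m}.$$

Each $e$ lies in $\widehat X$ with probability at most $x_e$, so $\mathbf EB(S_x)\ge g(X)$. The claim follows from Proposition 2 and $\ell(H)\ge\ell(O)$. ■

**Lemma 2** At all times $|A|\le2m\Gamma/\tau$. At the end, for every independent $O$,

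$$\frac Vm\ge\theta B(O)+\frac pa\ell(O)+\frac{\tau|A|}{2m}-\Bigl(1+\frac1a\Bigr)k\tau.$$

**Proof** Write $V=V_1+V_2$, where layer $j$ has coefficient $1-\sigma^{j-1-J}$ in $V_1$ and $\sigma^{j-1-J}$ in $V_2$.

An accepted copy enters layer $h_\zeta(e)+1$ at every level $\zeta\le z$. It therefore raises $V_1$ by exactly its score, and so $V\ge\tau|A|$. Lemma 1, applied to the current list with $O=\varnothing$, now gives $|A|\le2m\Gamma/\tau$. Summing the acceptance tests and using $\theta\le1$ also gives

$$V_1\ge\theta m\,g(A)+\tau|A|/2.\tag{4}$$

For $o\in O$, let $v_o$, $z_o$, and $h_\zeta(o)$ be the values at the moment its test fails. The final layer $I_{\zeta,j}$ spans every $o$ with $h_\zeta(o)\ge j$. Since $O$ is independent, there are at most $|I_{\zeta,j}|$ such elements. Moreover,

$$\sum_{j=1}^{\min\{h,J\}}\sigma^{j-1-J}=\frac ma\Bigl(p-(1-\sigma^{h-J})_+\Bigr).$$

Integrate this over $\zeta\le z_o$ for each $o$. The failed tests and the identity $(p-\theta)/a=\theta$ give

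$$\frac{V_2}m\ge\frac1a\sum_{o\in O}(pz_o-\theta v_o-\tau)\ge\theta\sum_{o\in O}v_o+\frac pa\ell(O)-\frac{k\tau}a.\tag{5}$$

Finally, submodularity and monotonicity give

$$g(A)+\sum_{o\in O}(v_o+\tau/2)\ge\mathbf EB(\widehat A\cup O)\ge B(O).$$

Combining this with (4) and (5) proves the lemma. ■

### 4.2 Full algorithm and its consequences

**Proof of Theorem 1** We may assume $\Gamma>0$. Suppose first that $\varepsilon\Gamma/(2k)<\tau\le\varepsilon\Gamma/k$. Since $p=1-\mathrm e^{-b}-\mathcal O(\varepsilon)$ and $J/m\le b/a$, Lemmas 1 and 2 give the required value, and $|A|\le4mk/\varepsilon$.

We guess $\tau$ as in Ref. [9]. Let $M$ be the largest value $B(e)+\ell(e)$ so far, including the current element. Maintain a run for each power of two in $[\varepsilon M/(2k),M]$, and abort any run whose list exceeds $4mk/\varepsilon$ copies. A run with $\tau>M$ would have accepted nothing, because scores are at most $M$. Starting it late therefore changes nothing. At the end $M\le\Gamma\le kM$, so a suitable run is present. We return the best output of the $\mathcal O(\log(k/\varepsilon))$ runs.

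In an active run, every sample of $B(e|\widehat A)$ lies in $[0,2k\tau/\varepsilon]$. Use $\mathcal O((k/\varepsilon)^2\log(i/\varepsilon))$ fresh samples for the $i$-th estimate. By Hoeffding's inequality, all estimates of the suitable run are accurate with probability at least $1-\varepsilon$. Failure costs at most $\varepsilon\Gamma$ in expectation. ■

**Theorem 2** Let $B$ and $P$ have curvatures at most $c$ and $\kappa$. Under a matroid or fairness constraint, Problem (1) has a one-pass algorithm with the resources of Theorem 1 and ratio

$$\min\{c\alpha+(1-c)\beta,\ (1-\kappa)\beta\}-\mathcal O(\varepsilon).$$

In particular, one algorithm that does not know $\kappa$ has ratio $\rho-\mathcal O(\varepsilon)$ for all $B$ and all $\kappa\le\kappa_*$.

**Proof** Put $\ell(e)=(1-c)B(e)+P(e)$ and $B'(S)=B(S)-(1-c)\sum_{e\in S}B(e)$. Then $B'$ is monotone submodular, and $B'+\ell\le B+P$ by (2). Using $\beta\ge\alpha$, the bound $\sum_{e\in O}B(e)\ge B(O)$, and (2), we obtain

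$$\alpha B'(O)+\beta\ell(O)\ge\bigl(c\alpha+(1-c)\beta\bigr)B(O)+(1-\kappa)\beta P(O).$$

Now apply Theorem 1 to $B'+\ell$.

For fairness, use the matroid of Proposition 1 and also store the first $l_i$ elements of each group. Fill every deficient group up to $l_i$ from these elements. The result is feasible, and its value does not decrease.

For the last claim take $c=1$ and $a=b=a_*$. Then $\alpha=\rho$ and $\beta=\rho/(1-\kappa_*)$. ■

For $\kappa>\kappa_*$, the choice $a=b=(1-\kappa)/\kappa$ gives the ratio $\kappa(1-\mathrm e^{1-1/\kappa})$. For large $\kappa$ it is better to take $b<a$.

## 5 Hardness of BP Maximization in Fairness

**Theorem 3** We have $r(\kappa)=\rho$ for $0\le\kappa\le\kappa_*$, and $r(\kappa)<\rho$ for $\kappa_*<\kappa<1$.

**Theorem 4** For $\lambda\ge w>0$, let

$$\Lambda(w,\lambda)=\lambda+\int_0^\infty\mathrm e^{-s}\Bigl(1-\sqrt{\lambda\mathrm e^s-w}\Bigr)_+^2\,\mathrm ds.$$

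Then

$$r(\kappa)\le\frac{\Lambda(w,\lambda)}{1+w/(1-\kappa)},\qquad r_{\rm sub}\Bigl(\frac1{1+w}\Bigr)\le\frac{\Lambda(w,\lambda)}{1+w}.$$

Moreover, with $x=1-\kappa$ and $0<c<1$,

$$x-2x^3-\mathcal O(x^4)\le r(\kappa)\le x\,\frac{2+3x^2}{2+6x^2},\qquad \frac{c^2}8\le r_{\rm sub}(c)-(1-c)\le\frac{c^2}{6(1-c)}.$$

All hard instances use partition matroids with capacity one. These are the fairness constraints with $l_i=0$ and $u_i=1$, so both theorems also hold for fair maximization. Auxiliary notation in this section is independent of Section 4.

### 5.1 From offer rules to hard streams

Fix an odd integer $q\ge3$, and put $\gamma=(q+1)/(q-1)$ and $\delta=\ln\gamma$. A walk $W$ takes one step on each date, according to a uniform label in $\mathbb Z_q$. The step is $+1$ for the labels $1,\ldots,(q-1)/2$ and $-1$ otherwise. The walk tends to $-\infty$. By gambler's ruin, its future rise $R_t=\max_{t'\ge t}W_{t'}-W_t$ satisfies $\Pr[R_t\ge j]=\gamma^{-j}$.

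**Definition 3** An *offer rule* describes a buyer who follows a walk and has an independent private coin, uniform in $[0,1]$, for each date.

- The buyer makes an offer on its start date.
- After each offer it restarts one fixed procedure. On each later date, the procedure decides whether to make the next offer, using only the steps and coins seen since the previous offer. The probability $\pi$ that a next offer occurs is less than 1.
- The buyer has a *slope* $Z\in[0,1]$, which may depend on all its steps and coins after the start date.

A function $G$ *bounds* the rule if, for a buyer starting on date 0 and almost every step sequence $\omega$ with rise $R(\omega)$,

$$(1-\pi)\sum_{t\ge0}\mathbf E\bigl[Z\cdot\mathbf 1\{\text{offer on date }t\}\bigm|\text{the steps after }t\text{ are }\omega\bigr]\le G(R(\omega)).\tag{6}$$

The left side is the mean slope at a *typical offer* whose future walk is fixed. At a typical offer, the number of earlier offers is $i$ with probability $(1-\pi)\pi^i$, whatever $\omega$ is.

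Let $\psi(z)=1-z+z\ln z$, with $\psi(0)=1$. This function is convex, and

$$1-\mathrm e^{-x}\le\psi(z)+zx\qquad(x\ge0,\ 0\le z\le1).\tag{7}$$

**Lemma 3** Let $G$ bound an offer rule. Let $w\ge0$, $\kappa\in[0,1)$, $\varepsilon>0$, and $\lambda=\sup_{j\ge0}\gamma^{-j}(w+G(j))$. There is $c_0>0$ such that, for infinitely many $k$, no one-pass algorithm storing $\exp(k^{c_0})$ elements guarantees the ratio

$$\frac{\mathbf E\psi(Z)+\lambda}{1+w/(1-\kappa)}+\varepsilon$$

for Problem (1) with $k$ parts of capacity one and supermodular curvature at most $\kappa$. If $\kappa=0$, the hard objectives are submodular with curvature at most $1/(1+w)$.

**Proof** We choose, in this order, a large integer $L$, a large integer $T$, a small $\theta$ with $1/\theta$ an integer, a large integer $D$, and a large multiple $Q$ of $1/\theta$. The symbol $o(1)$ denotes errors that these choices make arbitrarily small.

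*Keys.* A key is a map $K:[Q]\to\mathbb Z_q$ that takes each nonzero value exactly $\theta Q$ times. Let $\theta_\Delta=|K^{-1}(\Delta)|/Q$. Choose a family $\mathcal K$ of $\exp(\Theta(Q))$ keys such that, for distinct $K,K'\in\mathcal K$ and every $\Delta$,

$$K\text{ is nonzero on at most a }2q\theta\text{ fraction of }K'^{-1}(\Delta).\tag{8}$$

For two random keys the expected fraction is $(q-1)\theta$. By Hoeffding's inequality, (8) fails with probability $\exp(-\Omega(Q))$. A union bound gives the family.

An *address* is an offset in $\mathbb Z_q$ together with a word over $[Q]$. Its label under a key $K$ is the offset plus the sum of $K$ over the letters. A uniform address has a uniform label.

*Sellers and points.* A *seller* consists of a start date $t_0\in\{0,\ldots,T-1\}$ and addresses $X_1,\ldots,X_T$ with words of length $D$. Each seller is one part, so $k=T(qQ^D)^T$. A key sequence $\mathbf K\in\mathcal K^T$ gives the seller a walk, whose step $\tau$ is read from the label $K_\tau(X_\tau)$.

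Call a date $t$ *central* if $\sqrt T\le t\le T-\sqrt T$. The seller makes a *sale of level* $i\in\{0,\ldots,L-1\}$ on the first date $t\ge t_0$ with $W_t-W_{t_0}=i$, provided that this date is central.

A *point* consists of a level, a start date, addresses $Y_1,\ldots,Y_T$ with words of length $D+1$, and one coin for each pair in $[T]\times\mathcal K$. Choosing these uniformly and independently gives a probability space $\Omega$. Under $\mathbf K$, a point acts as a buyer: on date $\tau$ it uses the label $K_\tau(Y_\tau)$ and the coin indexed by $(\tau,K_\tau)$.

Let $E_t$ be the event that a buyer with a uniform start date makes an offer on date $t$ and none in $(t,T]$. Then $T\Pr[E_t]$ is the expected number of offers within $t$ steps of the start, multiplied by the probability that no next offer occurs within $T-t$ steps. These factors tend to $1/(1-\pi)$ and $1-\pi$. Hence, uniformly over central dates,

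$$T\Pr[E_t]=1+o(1).\tag{9}$$

*Elements.* An element $e$ consists of a seller, a date $t$, and a guess $\mathbf K'\in\mathcal K^T$ under which the seller makes a sale on date $t$, say of level $i$. It defines a distribution $\mu_e$ on the points of level $i$:

1. Sample a buyer's start date, labels $\omega'_1,\ldots,\omega'_T$, and coins, conditioned on $E_t$. Use these as the coins indexed by $(\tau,K'_\tau)$, and draw all other coins independently.
2. For $\tau\le t$, choose $Y_\tau$ uniformly subject to $K'_\tau(Y_\tau)=\omega'_\tau$.
3. For $\tau>t$, let $\Delta_\tau=\omega'_\tau-K'_\tau(X_\tau)$. Obtain $Y_\tau$ by inserting a uniform letter of $K_\tau'^{-1}(\Delta_\tau)$ into $X_\tau$ at a uniform position.

Let $\mathrm{del}(X,Y)$ count the positions whose deletion turns $Y$ into $X$. On the points of level $i$ that satisfy $E_t$ under $\mathbf K'$, the density of $\mu_e$ with respect to $\Omega$ is

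$$\frac L{\Pr[E_t]}\prod_{\tau>t}\frac{Q^D\,\mathrm{del}(X_\tau,Y_\tau)}{(D+1)\theta_{\Delta_\tau}}.\tag{10}$$

It is zero elsewhere. Let $d_e$ be this density multiplied by

$$\sigma_i=\frac{\gamma^i}{(1-1/\gamma)Lk},$$

and let $\ell(e)=w\sigma_i$. Since $t\ge1$, we have $d_e=\mathcal O(Q^{-D})=o(1)$ uniformly.

*The instance.* Draw $\mathbf K$ uniformly. Present the sales under $\mathbf K$ in order of date. For a sale on date $t$, present one batch that contains its elements for all guesses agreeing with $\mathbf K$ up to $t$. All remaining ties follow a fixed order.

Call an element *true* if $\mathbf K'=\mathbf K$, and *wrong* if $K'_\tau\ne K_\tau$ for every $\tau>t$. Each batch has exactly one true element. With $N^*$ the set of true elements, define

$$B(S)=\int_\Omega\Bigl[1-\Bigl(1-\sum_{e\in S\cap N^*}d_e\Bigr)_+\prod_{e\in S\setminus N^*}(1-d_e)\Bigr],$$

$$P(S)=\ell(S)+\frac\kappa{1-\kappa}\bigl(\ell(S\cap N^*)-w\sigma_L\bigr)_+.$$

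A product of non-negative, non-increasing supermodular functions is supermodular, so $B$ is monotone submodular. The function $P$ is monotone supermodular. It has $P(e)=\ell(e)$ and marginal values at most $\ell(e)/(1-\kappa)$, so its curvature is at most $\kappa$. Also $\ell(e)=wB(e)$, which proves the last assertion of the lemma.

*The optimum is large.* Let $O$ contain the true element of every sale whose height the seller's walk does not exceed again by date $T$. A seller has at most one such sale, so $O$ is feasible.

Consider a point of level $i$ that satisfies $E_t$ for a central $t$. Average the $\tau$-th factor of (10) over the $Q^D$ addresses $X_\tau$ with a prescribed label. The result is the fraction of letters of $Y_\tau$ with key value $\Delta_\tau$, divided by $\theta_{\Delta_\tau}$. By the law of large numbers, all these quotients are $1+o(1)$ outside a set of points of measure $o(1)$. For the remaining points,

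$$\sum_{e\in O}d_e\ge(1-o(1))\,\frac{\gamma^i\Pr[\text{a uniform seller has a level-}i\text{ sale on date }t\text{ that is used by }O]}{(1-1/\gamma)\Pr[E_t]}.$$

A level-$i$ sale occurs on date $t$ with probability $(1-o(1))\gamma^{-i}/T$. Given this, $O$ uses it with probability at least $1-1/\gamma$. By (9), the sum is at least $1-o(1)$. The events $E_t$ for central $t$ are disjoint and have total probability $1-o(1)$. Thus $B(O)\ge1-o(1)$. Since $\ell(O)\ge wB(O)$ and $\sigma_L=o(1)$,

$$B(O)+P(O)\ge1+\frac w{1-\kappa}-o(1).\tag{11}$$

*Only wrong elements are kept.* Consider a reference run in which queries are answered as if $N^*$ were empty. These answers depend only on the names of the queried elements. So the state after a batch of date $t$ is independent of $K_{t+1},\ldots,K_T$.

Suppose that at most $\exp(\sqrt Q)=\exp(k^{\Omega(1)})$ elements are stored. The probability that a non-wrong element of a given batch is in memory when that batch ends is at most $T\exp(\sqrt Q)/|\mathcal K|$. There are at most $kT$ batches, so with probability $1-o(1)$ this never happens. In that case every query contains at most one true element, and on such sets the real and reference answers agree. The real run then equals the reference run and outputs only wrong elements.

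*Wrong elements have little value.* For a point, let $\bar Z$ be the conditional expectation of its slope under $\mathbf K$, with the walk and coins continued randomly after date $T$. By convexity, $\int\psi(\bar Z)\le\mathbf E\psi(Z)$. Let $S$ be a feasible set of wrong elements. Since $d_e=o(1)$, inequality (7) gives

$$B(S)+P(S)\le(1+o(1))\Bigl[\mathbf E\psi(Z)+\sum_{e\in S}\sigma_{i(e)}\Bigl(w+\int\bar Z\,\mathrm d\mu_e\Bigr)\Bigr],\tag{12}$$

where $i(e)$ is the level of $e$.

Fix $e\in S$ of date $t$ and level $i$, and view a point drawn from $\mu_e$ under the real keys.

- Its past is that of a buyer conditioned on an offer on date $t$. Indeed, the rule restarts at that offer, so conditioning further on $E_t$ does not bias the past.
- Its coins after $t$ are fresh, because every later guess is wrong.
- Its labels after $t$ equal the seller's labels, except with probability at most $2q\theta T$, by (8).

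By (6), it follows that $\int\bar Z\,\mathrm d\mu_e\le\mathbf E'\min\{1,G(R_t)\}+o(1)$. Here $R_t$ refers to the seller's walk, and $\mathbf E'$ averages over its continuation after $T$. The error is negligible even after multiplication by $\gamma^L$, since $T$ and $\theta$ are chosen after $L$.

At a sale of level $i$ we have $R_t=R_{t_0}-i$. Therefore

$$\gamma^i\bigl(w+\min\{1,G(R_t)\}\bigr)\le\min\{\lambda\gamma^{R_{t_0}},(w+1)\gamma^L\}.$$

The right side does not depend on which sale was chosen, and its mean is at most $(1-1/\gamma)L\lambda+w+1$. Each seller supplies at most one element of $S$. Hence the sum in (12) is at most $\lambda+\mathcal O(1/L)+o(1)$. Comparing with (11) and averaging over $\mathbf K$ proves the lemma. ■

These streams have $\log|N|=\mathcal O(k)$, so Lemma 3 covers every algorithm in the definitions of $r$ and $r_{\rm sub}$.

### 5.2 The threshold

We first describe the return rule of Ref. [5] and prove the properties that we need. Fix $J\ge2$ and put $\phi(j)=(1-\gamma^{j-J})_+$. Write $R_{t,t'}=\max_{t\le s\le t'}W_s-W_t$.

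After an offer on date $t$, let $t_1<t_2<\cdots$ be the later dates on which the walk equals $W_t-1$. Almost surely there is at least one such *return*, and there are finitely many. Define $\pi_1,\pi_2,\ldots$ successively by

$$\sum_{l\le i}\pi_l\,\phi(R_{t_l,t_i})=\phi(R_{t,t_i}+1).\tag{13}$$

Given the walk, the next offer is made on date $t_i$ with probability $\pi_i$. An offer on date $t$ *counts* if $R_t<J$. Let $n$ be the number of offers that count, and let $Z=\gamma^{-n}$.

**Lemma 4** This is an offer rule. With $p=1-\gamma^{-J}$ and $\bar\phi=\mathbf E\phi(R_0)$, it has the following properties.

1. $1-\pi=(\gamma-1)(p-\bar\phi)/\bar\phi$, and $\Pr[n>i]=p\pi^i$ for $i\ge0$.
2. $\mathbf E[Z\mid W]=1-\phi(R_0)$.
3. The rule is bounded by $G(j)=U\gamma^{j-J}$, where $U=(1-\pi)/(1-\pi/\gamma)$.

**Proof** We show by induction that $\pi_i\ge0$ and $\sum_{l\le i}\pi_l\le1$. In (13), every argument on the left is at most the argument on the right. Passing from $t_{i-1}$ to $t_i$ replaces each old argument by its maximum with $M=R_{t_{i-1},t_i}$.

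If $M$ is at most the old right argument, the right side is unchanged and the old left terms do not grow. Otherwise all old arguments become $M$, and the old left terms sum to at most $\phi(M)$. In both cases $\pi_i\ge0$, and this is clear for $i=1$. If the right side is positive, comparing arguments gives $\sum_{l\le i}\pi_l\le1$. If it is zero, then $\pi_i=0$.

Since $\pi_i$ is known on date $t_i$, a buyer who is still waiting can offer then with probability $\pi_i/(1-\sum_{l<i}\pi_l)$. At the last return, (13) becomes

$$\sum_l\pi_l\,\phi(R_{t_l})=\phi(R_t+1).\tag{14}$$

Take expectations and use the strong Markov property. This gives $\pi\bar\phi=\mathbf E\phi(R_0+1)=p-\gamma(p-\bar\phi)$. The formula for $\pi$ follows, and $\pi<1$.

An offer on date $t_i$ requires $R_{t,t_i}\le J-2$, and $R_t=\max\{R_{t,t_i},R_{t_i}-1\}$. By iteration, for any offer on a date $t$,

$$\text{the }l\text{-th offer before it counts if and only if }R_t-l<J.\tag{15}$$

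In particular, the offers that count form an initial segment. So $n>i$ exactly when offer number $i+1$ exists and counts, which has probability $p\pi^i$.

Let $F=\mathbf E[Z\mid W]$. If $R_0\ge J$, then $F=1$. Otherwise

$$F=\gamma^{-1}\Bigl(1-\sum_l\pi_l(1-F_l)\Bigr),$$

where $F_l$ is $F$ evaluated on the walk after $t_l$. By (14), the function $1-\phi(R_0)$ satisfies the same equations. The mean absolute difference of the two solutions is thus at most $\pi$ times itself, so it is zero.

Finally, consider a typical offer with $i$ earlier offers and future rise $j$. If $j<J$, all earlier offers count, and Property 2 gives mean slope $\gamma^{-i}\gamma^{j-J}$. If $j\ge J$, then (15) shows that at least $i-(j-J)$ offers count, so $Z\le\gamma^{-i}\gamma^{j-J}$. Averaging with the weights $(1-\pi)\pi^i$ proves Property 3. ■

Now suppose that each element carries modular weight $w$ per unit of size. With the same slopes, the numerator in Lemma 3 would grow by the full $w$, which is too weak. An affine change of the slopes reduces this to $0.5951\ldots w$ to first order, matching Theorem 1.

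**Proof of Theorem 3** Theorem 2 gives $r(\kappa)\ge\rho$ for $\kappa\le\kappa_*$. For the upper bounds write $a=a_*$, take $J=\lceil a/\delta\rceil$, and let $\delta\to0$. Then

$$p\to1-\rho,\qquad\bar\phi=p-J(1-1/\gamma)\gamma^{-J}\to1-\rho-a\rho=\rho.$$

Consequently $(1-\pi)/\delta\to a$ and $U\to U_*:=a/(1+a)=1-\kappa_*$.

By Property 1, $Z$ converges in law to a variable $Z_*$. With probability $\rho$ it equals 1. Otherwise $-\ln Z_*$ is exponential with rate $a$. Using $1-\rho=(1+a)\rho$, we compute

$$\mathbf E\psi(Z_*)=(1-\rho)\Bigl(\frac1{1+a}-\frac a{(1+a)^2}\Bigr)=\rho\kappa_*,$$

$$\mathbf E[(Z_*-U_*)\ln Z_*]=(1-\rho)\Bigl(\frac{U_*}a-\frac a{(1+a)^2}\Bigr)=\rho\kappa_*.\tag{16}$$

Lemma 3 with $w=0$ gives $r(\kappa)\le\rho\kappa_*+U_*\rho=\rho$ for every $\kappa$. This is the bound of Ref. [5] in our model.

For small $y>0$, keep the same offers and take

$$w=yU,\qquad Z^y=\min\bigl\{1,((1+y)Z-yU)_+\bigr\}.$$

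Since $U\le1$,

$$Z^y\le(1+y)Z-yU+y\,\mathbf 1\{Z<y\}.\tag{17}$$

We claim that at a typical offer, $\Pr[Z<y]\le\eta(y)$ for a function $\eta$ with $\eta(y)\to0$ as $y\to0$, uniformly in the future walk and in small $\delta$.

For small $\delta$ we have $\gamma^{-J}\in[1/4,1/2]$. Property 2 gives

$$\gamma^{-J}\le\mathbf E[Z\mid W]\le\Pr[n\le2J\mid W]+\gamma^{-2J},$$

so $\Pr[n>2J\mid W]\le7/8$. Restarting after every $2J$ offers yields $\Pr[n>2Jh\mid W]\le(7/8)^h$ for all integers $h\ge1$.

At a typical offer, $-\ln Z\le\delta i+\delta n'$. Here $i$ is the number of earlier offers, and $n'$ is the number of counted offers from the present one on. The bound just proved applies to $n'$, and $\delta J$ is bounded. The variable $i$ is geometric with $(1-\pi)/\delta\to a$. Thus $\delta i$ and $\delta n'$ have uniformly exponential tails, and the claim follows.

By (17) and Property 3, the rule with slope $Z^y$ is bounded by

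$$G(j)=(1+y)U\gamma^{j-J}-yU+y\eta(y).$$

The term $-yU$ cancels $w$. In the limit $\delta\to0$ we obtain

$$\lambda\le(1+y)U_*\rho+y\eta(y).$$

It remains to estimate the limit $\mathbf E\psi(Z_*^y)$ of $\mathbf E\psi(Z^y)$. The event $Z_*<2y$ has probability $\mathcal O(y^a)=o(y)$, since $a>1$, and $0\le\psi\le1$. Off this event, $Z_*^y\ge Z_*/2$ and $|Z_*^y-Z_*|\le y$. As $\psi'=\ln$, we have $|\psi(Z_*^y)-\psi(Z_*)|\le y|\ln(Z_*/2)|$ there. Dominated convergence and (16) give

$$\mathbf E\psi(Z_*^y)=(1+y)\rho\kappa_*+o(y).$$

Lemma 3 therefore yields

$$r(\kappa)\le\frac{(1+y)\rho+o(y)}{1+y\,(1-\kappa_*)/(1-\kappa)}\qquad(y\to0).$$

If $\kappa>\kappa_*$, then $(1-\kappa_*)/(1-\kappa)>1$, so the right side is below $\rho$ for small $y$. ■

### 5.3 Bounds beyond the threshold

A simpler rule gives explicit bounds for every modular weight.

**Proof of Theorem 4** By continuity we may assume $\lambda>w$. Put

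$$\chi(s)=\min\{1,\sqrt{\lambda\mathrm e^s-w}\},\qquad \xi(s)=1/\chi(s)-1.$$

The function $\xi$ is bounded and uniformly continuous on $[0,\infty)$.

After each offer, let the buyer offer again on the next date with probability $1-\sqrt\delta$, and otherwise stop. If it makes $\nu$ offers in total, let

$$Z=\exp\bigl(-\sqrt\delta\,\nu\,\xi(\delta R_0)\bigr).$$

As $\delta\to0$, the variables $\sqrt\delta\,\nu$ and $\delta R_0$ converge to independent exponentials of mean 1. For such an exponential $Y$ and a constant $\xi$, we have $\mathbf E\psi(\mathrm e^{-\xi Y})=\xi^2/(1+\xi)^2$. Hence

$$\mathbf E\psi(Z)\to\int_0^\infty\mathrm e^{-s}(1-\chi(s))^2\,\mathrm ds.$$

At a typical offer, on date $t$, the numbers of earlier and later offers are independent geometric variables. So $\sqrt\delta\,\nu$ converges to a sum of two independent exponentials of mean 1. Also $\delta|R_0-R_t|\le\delta t\to0$ in probability. The rule is therefore bounded by $G(j)=\chi(\delta j)^2+o(1)$, uniformly in $j$. Since $\mathrm e^{-s}(w+\chi(s)^2)\le\lambda$, Lemma 3 proves the first two bounds.

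Next, $\mathrm e^s-1\ge s$ gives

$$\Lambda(w,w)\le w+\int_0^{1/w}(1-\sqrt{ws})^2\,\mathrm ds=w+\frac1{6w}.$$

The choices $w=1/(3x)$ and $w=(1-c)/c$ give the two explicit upper bounds.

For the lower bounds apply Theorem 2 with $a=1$. For small $x$, the choice $b=-\ln(1-2x)$ gives $\alpha=x$ and $\beta=1-2x^2-\mathcal O(x^3)$. For $r_{\rm sub}(c)$, take $P=0$, $\kappa=0$, and $b=c/2$. Then $\alpha\ge b/2-b^2/4$ and $\beta\ge1-b^2/2$, so $c\alpha+(1-c)\beta\ge1-c+c^2/8$. ■

The last three rows of Table 1 use $(a,b)=(2/3,2/3)$, $(0.69,0.54)$, $(0.77,0.39)$ and $(w,\lambda)=(0.4,0.45)$, $(0.75,0.75)$, $(1.25,1.25)$. Similarly, $a=b=0.65$ and $(w,\lambda)=(3/7,0.47)$ give $0.423\le r_{\rm sub}(0.7)\le0.446$, where the previous guarantee was $\rho$.

## 6 Conclusion

Under matroid and fairness constraints, one-pass BP maximization has the same optimal ratio as submodular maximization exactly when the supermodular curvature is at most $0.4659\ldots$. The modular part of an objective also behaves differently in a stream. Offline it can be kept in full at no cost to the submodular part. In one pass over a matroid the two coefficients must be traded, so small submodular curvature $c$ gives only $1-c+\Theta(c^2)$. The exact values of $r(\kappa)$ beyond the threshold and of $r_{\rm sub}(c)$ remain open, as does the threshold when only the sum $B+P$ can be queried.
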